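# The Optimal Attention Layer for Correlated Prompts: Wiener Filtering and the Limits of the Effective Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Letey, Lu, Pehlevan and Zavatone-Veth recently solved a linear-attention model of in-context regression with sequentially correlated examples. They found that correlations shorten the effective context, and they observed in experiments that softmax attention gains far more than linear attention from a correlated query. We determine the exact high-dimensional error of the best softmax attention layer on this task. The reciprocal of its excess error is a sum of two terms, one from a Wiener–Kolmogorov forecast of the label and one from a gradient step at the effective context length. The lower bound covers all real weights, all positional encodings, arbitrary tokenwise feature maps, and $o(d/\log^2 d)$ heads in dimension $d$. It fails with $\delta d$ heads for every $\delta>0$. Two consequences follow. First, the effective context length is a property of the architecture, and we compute how it grows when neighbouring tokens are mixed before attention. Second, softmax and linear attention tie when the query is independent, whereas softmax can win by an arbitrarily large factor when the query continues the sequence.

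## 1 Introduction

Linear regression is the standard test case for theories of in-context learning (ICL), and most of these theories take the examples in a prompt to be independent. Letey et al. (2026) allowed a correlation kernel $K$ across positions. For reduced linear attention and an independent query, they showed that $\ell$ correlated examples are worth

$$\ell_{\rm eff}=\frac{1+\rho}{k_2+\rho}\,\ell,\qquad k_2=\frac{\operatorname{tr}K^2}{\ell},\tag{1}$$

independent ones, where $\rho$ is the noise variance. In their experiments, (1) also described softmax attention. With a correlated query, however, softmax attention did much better than linear attention, and they left the explanation open.

We explain both observations by optimising over the whole architecture. For a stationary sequence with spectral density $S$, and $\ell/d\to\alpha$, the smallest excess error $R$ of one attention layer satisfies

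$$\frac1R=\frac1P+\frac{\alpha}{k_2+\rho}.\tag{2}$$

Here $P=1$ for an independent query. When the query is the next token,

$$P=\exp\langle\log(S+\rho)\rangle-\rho,\tag{3}$$

where $\langle\cdot\rangle$ averages over frequency. This is the error of the best linear forecast of the noiseless label from past labels. We also prove a version of (2) for non-stationary kernels and for layers that first mix neighbouring tokens. Table 1 shows the size of the effects.

| Correlation length $\xi$ | Independent query: linear or softmax | Independent query: wide mixing window | Next-token query: linear | Next-token query: softmax |
|---|---|---|---|---|
| 1 | 0.249 | 0.202 | 0.241 | 0.239 |
| 10 | 0.715 | 0.215 | 0.473 | 0.176 |
| 100 | 0.962 | 0.302 | 0.503 | 0.027 |

*Table 1. Optimal limiting excess error for $K_{ab}=e^{-|a-b|/\xi}$, $\alpha=4$ and $\rho=0.01$, evaluated from Theorems 1–3.*

Most of the work lies in the lower bound. Better estimators exist, so a Bayes bound cannot give (2). Nor can we linearise the softmax, because the weights are unbounded and different heads may cancel. We show instead that the residual of one explicit predictor is asymptotically orthogonal to the clipped output of every layer in the class.

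### Related Works

**Linear attention.** Mahankali et al. (2023) proved that one gradient step is optimal for one layer of linear attention. Li et al. (2024) extended this to correlated designs, including examples correlated with the query. Lu et al. (2025) derived learning curves for finite pretraining, which Letey et al. (2026) extended to the correlated-sample model of Atanasov et al. (2025). We study the best achievable population error, which bounds the outcome of any pretraining procedure.

**Softmax attention.** For independent examples, Chen et al. (2024), Cui et al. (2024) and He et al. (2025) analyse the training and loss of softmax heads. The last two show how a difference of heads improves on a single head, an idea used in our construction. Softmax has also been separated from linear attention for Lipschitz regression (Collins et al., 2024) and single-location retrieval (Duranthon et al., 2025). Gabet et al. (2026) study its linear and selective behaviour on Gaussian mixtures. These works do not determine its optimal error on sequentially correlated prompts.

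**Lower bounds.** Sanford et al. (2023) bounded the power of attention by splitting the prompt between two parties. Kozachinskiy et al. (2025) used VC dimension to remove precision assumptions from this argument. Our Lemma 3 combines their idea with the compression argument of Kremer et al. (1999). We also use entropy bounds familiar from distributed estimation (Braverman et al., 2016; Hadar et al., 2019). Our contribution is to apply these tools to dependent tokens and to obtain the exact error.

## 2 Theory and Data Setup

**Correlated regression prompts.** We count positions backwards from the query $x_0$. The vectors $x_0,\dots,x_\ell\in\mathbb R^d$ are jointly Gaussian and centred. For $a,b\ge1$,

$$\mathbb E\,x_0x_0^\top=I/d,\qquad \mathbb E\,x_ax_0^\top=c_aI/d,\qquad \mathbb E\,x_ax_b^\top=K_{ab}I/d .$$

The labels are $y_a=w^\top x_a+\varepsilon_a$, with independent $w\sim N(0,I)$ and $\varepsilon\sim N(0,\rho I)$, where $\rho>0$. Write $z_a=(x_a,y_a)$, and let $X$ have rows $x_1^\top,\dots,x_\ell^\top$. The ICL error of a predictor $F(x_0,z_1,\dots,z_\ell)$ is $\rho$ plus the excess error

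$$\mathcal R(F)=\mathbb E\,(w^\top x_0-F)^2 .$$

**Scaling.** We take $d\to\infty$ with $\ell/d\to\alpha\in(0,\infty)$ and $\operatorname{tr}K=\ell$. We assume that the spectrum of $\begin{pmatrix}1&c^\top\\ c&K\end{pmatrix}$ lies in $[s,1/s]$ for a fixed $s>0$. Following Letey et al., put $k_0=c^\top c$, $k_1=c^\top Kc$ and $\rho_2=k_2+\rho$. We abbreviate $K_\rho=K+\rho I$.

**Stationary kernels.** The kernel is *stationary* if $K_{ab}=\kappa(a-b)$, where $\kappa(j)=\langle S(\omega)\cos j\omega\rangle$ for a fixed even, continuous, positive function $S$ on the circle with $\langle S\rangle=1$. The query is *independent* if $c=0$, and is the *next token* if $c_a=\kappa(a)$. Both cases satisfy the spectral assumption. In limiting formulas, $k_0,k_1,k_2$ and $P$ denote their limits.

**Attention layers.** A *layer with $H$ heads and range $m$* is a predictor

$$F=\Phi(x_0,A_1,\dots,A_H),\qquad A_i=\frac{\sum_a e^{\sigma_{ia}}\,\upsilon_{ia}}{\sum_a e^{\sigma_{ia}}}.\tag{4}$$

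The score $\sigma_{ia}$ and value $\upsilon_{ia}$ are arbitrary measurable real functions of $x_0$ and of the window $(z_a,\dots,z_{\min(a+m,\ell)})$. They may differ for every $i$ and $a$. The sums may include a term $a=0$ that depends only on $x_0$. The readout $\Phi$ is affine, or a ReLU network of bounded depth and width polynomial in $d$.

Range zero includes standard multi-head attention with a linear readout, at any head dimension, because the readout can be absorbed into the values. It allows any positional encoding, layer normalisation or tokenwise network before attention. It also includes unnormalised attention, since a head with constant scores computes an arbitrary sum over tokens. With a ReLU readout, $H$ counts scalar value channels. A positive range allows convolutions or other local networks to form the keys and values.

**Plain layers.** A *plain softmax layer* has no positional information:

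$$F=\sum_{i=1}^H\sum_{a=1}^\ell \operatorname{softmax}_a\!\big(x_0^\top\Theta_i z_a\big)\,v_i^\top z_a .$$

A *plain linear layer* is the same expression without the softmax.

## 3 The optimal layer and its effective sample size

The Wiener filter and its error are

$$h=K_\rho^{-1}c,\qquad P=1-c^\top h .$$

Let $D$ be the maximiser in

$$\mathcal I_m=\frac1d\max\Big\{2\operatorname{tr}(N^\top K)-\operatorname{tr}(N^\top KNK_\rho)\;:\;N_{ab}=0\text{ for }|a-b|>m\Big\}.\tag{5}$$

Define

$$R_m=\Big(\frac1P+\mathcal I_m\Big)^{-1},\qquad F^*=R_m\Big[\frac{h^\top y}{P}+(Xx_0-c)^\top Dy\Big].\tag{6}$$

The predictor $F^*$ is a sum of window terms, so it is a layer of range $m$ with one head.

> **Theorem 1 (Optimal error).** Fix $m\ge0$ and let $1\le H=o(d/\log^2d)$. Then $\mathcal R(F^*)=R_m+o(1)$. Uniformly over all layers $F$ with $H$ heads and range $m$,
> $$\mathcal R(F)\ \ge\ R_m+\tfrac13\,\mathbb E(F-F^*)^2-o(1).$$

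The theorem identifies the algorithm as well as the error: every asymptotically optimal layer computes $F^*$ up to a vanishing mean-square difference.

For $K=I$ we have $\mathcal I_m=\ell/(d(1+\rho))$. The effective context length at range $m$ is therefore $(1+\rho)\,d\,\mathcal I_m$. At range zero,

$$d\,\mathcal I_0=\operatorname{diag}(K)^\top(K\circ K_\rho)^{-1}\operatorname{diag}(K),$$

where $\circ$ is the entrywise product. The stationary case is more explicit.

> **Theorem 2 (Effective context length).** Let the kernel be stationary, with an independent or next-token query.
>
> (a) We have $\mathcal I_m\to\alpha J_m$, where
> $$J_m=\max_\pi\big\langle 2\pi S-\pi^2S(S+\rho)\big\rangle$$
> and $\pi$ ranges over real even trigonometric polynomials of degree at most $m$. In particular,
> $$J_0=\frac1{k_2+\rho},\qquad J_m\uparrow J_\infty=\Big\langle\frac S{S+\rho}\Big\rangle .$$
> For a next-token query, $P$ converges to (3).
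>
> (b) If $S$ is not constant, then for every $\delta>0$ there are layers of range zero, with at most $\delta d$ heads and an affine readout, such that $\limsup\mathcal R(F)<\lim R_0$.

Thus (1) is the optimal effective context length for every layer of range zero covered by Theorem 1. Part (b) shows that the restriction on $H$ is sharp up to the factor $\log^2d$.

Local mixing can recover much of the lost context. As $\rho\to0$, $J_\infty\to1$ while $J_0\to1/k_2$. For the exponential kernel, $k_2=\coth(1/\xi)$ and $1/S=k_2-\sqrt{k_2^2-1}\,\cos\omega$, so

$$J_\infty=(1+2\rho k_2+\rho^2)^{-1/2}.$$

At $\xi=10$ and $\rho=0.01$, the effective context length rises from $0.10\,\ell$ to $0.92\,\ell$ as the window widens.

## 4 The softmax gain from query correlations

The predictor $F^*$ uses the positions of the tokens. Softmax attention can recover these from their content.

> **Theorem 3 (Architectural mismatch).** Let the kernel be stationary. Let the query be independent, or let it be the next token with $\kappa(1),\kappa(2),\dots$ distinct and nonzero. Suppose $H\to\infty$ and $H=o(d/\log^2d)$.
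>
> The infimum of $\mathcal R$ over plain softmax layers with $H$ heads converges to $R_{\rm soft}$. The infimum over plain linear layers with any number of heads converges to $R_{\rm lin}$. These limits are given by
> $$\frac1{R_{\rm soft}}=\frac1P+\frac\alpha{\rho_2},\qquad \frac1{R_{\rm lin}}=1+\frac{(\alpha+k_0)^2}{\alpha\rho_2+k_1+\rho k_0-k_0^2}.$$
> They are equal for an independent query. For a next-token query, $R_{\rm soft}<R_{\rm lin}$.

The value $R_{\rm lin}$ is also the minimum of the population loss in Lemma 1 of Letey et al. (2026). We rederive it for the comparison.

The gap comes from the two scales in the overlap $x_0^\top x_a=c_a+O(d^{-1/2})$. The leading term identifies the lag of a recent token, while the fluctuation carries the regression signal. Several softmax heads can weight $y_a$ by a nearly arbitrary function $\chi$ of the overlap. The values $\chi(c_a)$ then set the forecasting filter, and the slope $\chi'(0)$ independently sets the gradient step. A linear $\chi$ has one parameter for both purposes. Formula (6) also shows that an additive positional bias in the scores of linear attention closes the gap.

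For the exponential kernel, put $q=1-e^{-2/\xi}$. Then $k_0=(1-q)/q$ and $k_1=k_0k_2$. The scalar Kalman recursion $P=q+(1-q)P\rho/(P+\rho)$ gives

$$P=\tfrac12\Big[q(1-\rho)+\sqrt{q^2(1-\rho)^2+4q\rho}\Big].$$

Letting $\xi\to\infty$ after $d\to\infty$, we obtain

$$R_{\rm lin}\to\tfrac12,\qquad R_{\rm soft}\sim\sqrt{2\rho/\xi}\to0 .$$

## 5 Conclusion

On correlated regression prompts, the best attention layer combines a Wiener forecast with one weighted gradient step. This explains why softmax and linear attention share an effective context length but use a correlated query differently. It also shows that positional biases close the gap between them, while local mixing lengthens the effective context.

Our results concern optimal weights, and we do not prove that gradient training finds them. We also leave open the exact optimum for a fixed number of plain heads with a correlated query, for an MLP acting on order $d$ value channels, for several global attention layers, and for kernels with unbounded spectrum.

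## References

- Atanasov, Zavatone-Veth, Pehlevan (2025). Risk and cross validation in ridge regression with correlated samples. *ICML*.
- Braverman, Garg, Ma, Nguyen, Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Chen, Sheen, Wang, Yang (2024). Training dynamics of multi-head softmax attention for in-context learning. arXiv:2402.19442.
- Collins et al. (2024). In-context learning with transformers: softmax attention adapts to function Lipschitzness. arXiv:2402.11639.
- Cui, Ren, He, Tang, Xing (2024). Superiority of multi-head attention in in-context linear regression. arXiv:2401.17426.
- Duranthon et al. (2025). Statistical advantage of softmax attention: insights from single-location regression. arXiv:2509.21936.
- Gabet, Boursier, Boyer (2026). Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798.
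- Goldberg, Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Grenander, Szegő (1958). *Toeplitz Forms and Their Applications*.
- Hadar, Liu, Polyanskiy, Shayevitz (2019). Communication complexity of estimating correlations. *STOC*.
- Hartman, Wintner (1954). The spectra of Toeplitz's matrices. *Amer. J. Math.* 76.
- Haussler (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. Comput.* 100.
- He, Pan, Chen, Yang (2025). In-context linear regression demystified. arXiv:2503.12734.
- Kozachinskiy et al. (2025). Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215.
- Kremer, Nisan, Ron (1999). On randomized one-round communication complexity. *Comput. Complexity* 8.
- Letey, Lu, Pehlevan, Zavatone-Veth (2026). Sequential correlations change in-context learning: effective context length and architectural mismatch. arXiv:2607.03660.
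- Li, Rawat, Oymak (2024). Fine-grained analysis of in-context linear estimation. arXiv:2407.10005.
- Lu, Letey, Zavatone-Veth, Maiti, Pehlevan (2025). Asymptotic theory of in-context learning by linear attention. *PNAS*.
- Mahankali, Hashimoto, Ma (2023). One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. arXiv:2307.03576.
- Meyers (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17.
- Sanford, Hsu, Telgarsky (2023). Representational strengths and limitations of transformers. *NeurIPS*.

## Appendix A. Detailed setup

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The relation $Y\simeq Y'$ means $\|Y-Y'\|_2\to0$. The symbol $[Y]_L$ denotes $Y$ clipped to $[-L,L]$. The map $\operatorname{band}$ keeps the matrix entries with $|a-b|\le m$, and $\operatorname{off}$ keeps the others. Constants $C$ and error terms never depend on the weights or feature maps of the layer.

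**Coordinates.** Put

$$B=K-cc^\top,\qquad \Sigma=B+\rho I .$$

Schur complements give $B\succeq sI$ and $P\ge s$. Since $\Sigma h=Pc$,

$$h/P=\Sigma^{-1}c,\qquad 1+c^\top\Sigma^{-1}c=1/P.\tag{7}$$

The matrix $X-cx_0^\top$ is independent of $x_0$ and has independent $N(0,B/d)$ columns. Let $t=|x_0|$, and use an orthonormal basis, depending only on $x_0$, whose first vector is $x_0/t$. In this basis,

$$w=(\theta,\tilde w),\qquad X=\big[\,x_\parallel,\ W/\sqrt d\,\big],\qquad x_\parallel=tc+u/\sqrt d .$$

Here $u$ and the $d-1$ columns of $W$ are independent $N(0,B)$ vectors, and $x_0,\theta,\tilde w,u,W,\varepsilon$ are independent. The target is $t\theta$, and

$$y=\theta x_\parallel+r,\qquad r=v+\varepsilon,\qquad v=W\tilde w/\sqrt d .$$

For each fixed $p$, we have $\|t-1\|_p=O(d^{-1/2})$, and $\|\lambda^\top y\|_p=O(|\lambda|)$ for deterministic $\lambda$.

**The band matrix.** The optimality condition in (5) gives

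$$\operatorname{band}(K-KDK_\rho)=0,\qquad d\,\mathcal I_m=\operatorname{tr}(D^\top K)=\operatorname{tr}(D^\top KDK_\rho).\tag{8}$$

**Lemma 1.** *There is a fixed $p>2$ with $\sum_{a,b}|D_{ab}|^p\le Cd$. In particular, $\|D\|_F=O(\sqrt d)$ and $\|D\|=o(\sqrt d)$.*

*Proof.* We use the interpolation argument of Meyers (1963). Regard band matrices as vectors of entries. The map $\mathcal A(N)=\operatorname{band}(KNK_\rho)$ is self-adjoint, with spectrum in $[s^2,\Lambda]$ for $\Lambda=s^{-1}(s^{-1}+\rho)$. Thus $\mathrm{Id}-\mathcal A/\Lambda$ has $\ell^2$ operator norm at most $1-s^2/\Lambda$.

A band matrix satisfies $\|N\|\le(2m+1)\max|N_{ab}|$, so the $\ell^\infty$ operator norm of the same map is at most $2m+2$. By Riesz–Thorin, its $\ell^p$ operator norm is at most a constant below one for some fixed $p>2$. The Neumann series then bounds $\mathcal A^{-1}$ on $\ell^p$.

Apply this to $D=\mathcal A^{-1}\operatorname{band}(K)$, noting that $\operatorname{band}(K)$ has $O(d)$ bounded entries. Hölder's inequality gives the Frobenius bound, and $\|D\|\le(2m+1)(Cd)^{1/p}$. ∎

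## Appendix B. Population loss of the candidate predictor

Put $Q(N)=u^\top Nr/\sqrt d$.

**Lemma 2.** *Let $\lambda$ be deterministic with $|\lambda|=O(1)$. Let $N,N'$ be deterministic, with Frobenius norms $O(\sqrt d)$ and operator norms $o(\sqrt d)$. Then*

$$\lambda^\top y\simeq\theta\,\lambda^\top c+\lambda^\top r,\qquad (Xx_0-c)^\top Ny\simeq\theta\,\frac{\operatorname{tr}(N^\top K)}d+Q(N).$$

*The variables $\theta$, $\lambda^\top r$ and $Q(N)$ are mutually orthogonal, and*

$$\mathbb E(\lambda^\top r)^2=\lambda^\top\Sigma\lambda+o(1),\qquad \mathbb E\,Q(N)Q(N')=\tfrac1d\operatorname{tr}(N^\top KN'K_\rho)+o(1).$$

*Proof.* The first expansion follows from $y=\theta x_\parallel+r$. For the second, $Xx_0-c=(t^2-1)c+tu/\sqrt d$ gives

$$(Xx_0-c)^\top Ny=(t^2-1)c^\top Ny+t^2\theta\frac{u^\top Nc}{\sqrt d}+t\theta\frac{u^\top Nu}d+tQ(N).$$

The first two terms have $L^2$ norm $O(\|N\|/\sqrt d)$. The variable $u^\top Nu/d$ has mean $\operatorname{tr}(N^\top K)/d+o(1)$ and variance $O(1/d)$.

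Orthogonality holds because $\theta,u,r$ are independent and centred. Finally, $\mathbb E\,rr^\top=\Sigma-B/d$, so

$$\mathbb E\,Q(N)Q(N')=\tfrac1d\operatorname{tr}\big(N^\top BN'(\Sigma-B/d)\big).$$

Dropping $B/d$ and the rank-one terms changes this by $O((1+\|N\|\|N'\|)/d)$. ∎

Lemma 2, with (7) and (8), gives

$$w^\top x_0-F^*\simeq R_m\psi,\qquad \psi=\theta-c^\top\Sigma^{-1}r-Q(D).\tag{9}$$

Moreover, $\mathbb E\,\psi\theta=1$ and $\mathbb E\,\psi^2=1/R_m+o(1)$. Therefore

$$\mathcal R(F^*)=R_m+o(1),\qquad \mathbb E\,\psi F^*=o(1).\tag{10}$$

## Appendix C. Fluctuations that one layer cannot detect

Fix $L\ge1$ and let $f=[F]_L$, where $F$ is a layer as in Theorem 1. Constants in this appendix may depend on $L$.

The *pseudo-dimension* of a function class is the largest number of input–threshold pairs on which it realises every above/below pattern. We use two published bounds.

- Any $n'\ge n$ real polynomials of degree at most $\delta\ge1$ in $n$ variables have at most $(8e\delta n'/n)^n$ sign patterns. This is Warren's bound in the form of Goldberg and Jerrum (1995).
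- Suppose a class of $[-1,1]$-valued functions has pseudo-dimension at most $n\ge1$. For any probability measure and $0<\eta\le1/2$, every $\eta$-separated subset in $L^2$ has at most $\eta^{-Cn}$ elements. This is Pollard's bound; see Haussler (1992).

**Lemma 3 (Compression).** *Let $U,V$ be sets of positions at distance greater than $m$. Fix $x_0$ and all tokens outside $U\cup V$, and let $z_U,z_V$ be independent with arbitrary laws. For $0<\eta\le1/2$, there are an index $\iota(z_U)$ taking at most $\mathcal N$ values and a function $\tilde f(\iota,z_V)$ such that*

$$|\tilde f|\le L,\qquad\|f-\tilde f\|_2\le L\eta,\qquad\log\mathcal N\le CH\log d\,\log(1/\eta).$$

*Proof.* No window meets both sets. Hence $A_i=(Y_i+Y_i')/(Z_i+Z_i')$ with a positive denominator, where $(Y_i,Z_i)$ depends only on $z_U$ and $(Y_i',Z_i')$ only on $z_V$. The sections $z_V\mapsto F(z_U,z_V)$ are thus parametrised by the $2H$ numbers $(Y_i,Z_i)$.

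Fix $n\ge2H$ inputs $z_V$ and thresholds. Once the signs in earlier ReLU layers are fixed, every preactivation in the next layer is affine in $A_1,\dots,A_H$. After clearing denominators, its sign is that of a polynomial of degree at most $H$ in the parameters. The same holds for the output minus its threshold.

Each network layer therefore multiplies the number of patterns by at most $(Cnd^C)^{2H}$. Realising all $2^n$ patterns requires $n\le CH(\log n+\log d)$, and hence $n\le CH\log d$. Clipping does not increase pseudo-dimension.

Now draw a sequence of independent copies of $z_U$. Keep the corresponding section of $f$ whenever it is more than $L\eta$ from all sections already kept, in $L^2$ of the law of $z_V$. The packing bound limits the number kept to $\mathcal N$. By separability, they almost surely cover almost every section to within $L\eta$. Let $\iota$ select the first covering section, and let $\tilde f$ be that section. ∎

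When we use Lemma 3 conditionally, $z_U$ is a function of the conditioning variables and a standard Gaussian vector. Using the same copies of that vector for every conditioning makes $\iota$ and $\tilde f$ jointly measurable. By Fubini's theorem, one realisation of the copies works for almost every conditioning.

The next lemma says that a layer cannot detect products of tokens that share no window.

**Lemma 4.** *Uniformly over deterministic matrices $M$,*

$$\big|\mathbb E[f\,u^\top B^{-1}\operatorname{off}(M)\varepsilon]\big|\le o(\sqrt d)\,\|M\|.$$

*Proof.* Write $u=\tilde u+\sqrt s\,g$, with independent $\tilde u\sim N(0,B-sI)$ and $g\sim N(0,I)$. Since $\mathbb E[g\mid u]=\sqrt s\,B^{-1}u$, it suffices to bound $\mathbb E[f\,g^\top\operatorname{off}(M)\varepsilon]$.

First take $U,V$ at distance greater than $m$, and condition on all the independent variables except $g_U$ and $\varepsilon_V$. Then $z_U$ depends only on $g_U$, $z_V$ depends only on $\varepsilon_V$, and the other tokens are fixed. Apply Lemma 3 with $\eta=1/d$, so that $\log\mathcal N=o(d)$. With $\bar g=\mathbb E[g_U\mid\iota]$,

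$$\begin{aligned}\big|\mathbb E[f\,g_U^\top M_{UV}\varepsilon_V]\big|&\le \frac{L\sqrt\rho}{d}\|M\|_F+\big|\mathbb E[\tilde f\,\bar g^\top M_{UV}\varepsilon_V]\big|\\&\le C\|M\|\Big(d^{-1/2}+\sqrt{\mathbb E|\bar g|^2}\Big).\end{aligned}$$

On a cell of $\iota$ with probability $p_0$, Jensen's inequality gives $e^{\lambda^\top\bar g}\le e^{|\lambda|^2/2}/p_0$ for every $\lambda$. Taking $\lambda=\bar g$ gives $|\bar g|^2\le2\log(1/p_0)$. Thus $\mathbb E|\bar g|^2\le2\log\mathcal N=o(d)$, which proves the bound for one block.

To cover $\operatorname{off}(M)$, fix residues $i,j$ modulo $2m+1$. Match each integer $a\equiv i$ to the unique integer $a'\equiv j$ with $|a-a'|\le m$. For each pair, toss an independent fair coin to put either $a$ in $U$ or $a'$ in $V$. Then intersect both sets with $\{1,\dots,\ell\}$.

These sets are at distance greater than $m$. Every unmatched pair with the given residues lies in $U\times V$ with probability $1/4$. Hence $\operatorname{off}(M)$ is four times the sum, over the $(2m+1)^2$ residue pairs, of the expected blocks $M_{UV}$. ∎

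The last lemma concerns movements of the covariates along the unknown direction $\tilde w$ that leave all labels unchanged.

**Lemma 5.** *Let $\beta$ be a function of $u$ with $\sum_a\|\beta_a\|_4^2=O(1)$. Then*

$$\mathbb E\big[f\,\beta^\top(B^{-1}v-\varepsilon/\rho)\big]=o(1).$$

*Proof.* Write $W=\tilde W+\sqrt s\,G$, where $G$ is standard Gaussian and independent of $\tilde W$. Denote its rows by $G_a$, and put

$$\nu=\frac{|\tilde w|^2}d,\qquad\gamma_a=\frac{G_a^\top\tilde w}{|\tilde w|},\qquad\zeta_a=\sqrt{\nu/s}\,\gamma_a-\frac{\nu\varepsilon_a}\rho .$$

We have $\mathbb E[G\mid W]=\sqrt s\,B^{-1}W$ and $\|(\nu-1)\beta^\top\varepsilon\|_2=o(1)$. It therefore suffices to show that $\mathbb E[f\sum_a\beta_a\zeta_a]=o(1)$.

Let $\mathcal B=(x_0,\theta,u,\tilde W)$. Given $(\mathcal B,\tilde w)$, the pairs $(G_a,y_a)$ are independent, and $y_a$ is a constant plus $\sqrt{s\nu}\,\gamma_a+\varepsilon_a$. Its conditional covariance with $\zeta_a$ is $\nu-\nu=0$. So $\zeta_a$ is conditionally a centred Gaussian independent of $y_a$.

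Define the local data

$$\mathcal L_a=\big(\mathcal B,\ (y_j)_{|j-a|\le m},\ (G_j)_{0<|j-a|\le m}\big).$$

Then $\zeta_a$ is also a centred Gaussian given $(\mathcal L_a,\tilde w)$.

*A reference law.* Fix $a$ and $T\ge1$. Let $\mathbb Q_T$ be the law of $(\mathcal B,\tilde w,G,y)$ obtained by redrawing the labels $(y_j)_{|j-a|\le m}$ independently and uniformly on $[-T,T]$. Let $E_T$ be the event that these labels lie in $[-T,T]$. The true law has $\mathbb P(E_T^c)\le CT^{-4}$. On $E_T$, its density with respect to $\mathbb Q_T$ is

$$\Lambda_T=\prod_{|j-a|\le m}2T\varphi_\rho(y_j-w^\top x_j)\le(CT)^{2m+1},$$

where $\varphi_\rho$ is the $N(0,\rho)$ density.

Let $V=\{j:|j-a|>m\}$. Under $\mathbb Q_T$, the row $G_a$ is independent of $(\mathcal L_a,\tilde w,z_V)$, and $\tilde w$ is independent of $(\mathcal L_a,G_a)$.

*Step 1: compress token $a$ without using $\tilde w$.* Apply Lemma 3 under $\mathbb Q_d$, conditionally on $\mathcal L_a$, with $U=\{a\}$ and $\eta=d^{-m-3}$. This gives an index $\iota_a(\mathcal L_a,G_a)$ with $\log\mathcal N=o(d)$ and an approximation $f_a(\iota_a,\mathcal L_a,z_V)$. Outside $E_d$, set $\iota_a=1$ and $f_a=0$. Under the true law,

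$$\mathbb E(f-f_a)^2\le Cd^{2m+1}\eta^2+Cd^{-4}\le Cd^{-4}.$$

Let $\bar\zeta_a=\mathbb E[\zeta_a\mid\mathcal L_a,\tilde w,\iota_a]$. By conditional independence, adding $z_V$ to the conditioning does not change it. Hence $\mathbb E[f_a\beta_a(\zeta_a-\bar\zeta_a)]=0$. Hölder's inequality now gives

$$\mathbb E\Big[f\sum_a\beta_a\zeta_a\Big]=\mathbb E\Big[f\sum_a\beta_a\bar\zeta_a\Big]+O(1/d).\tag{11}$$

*Step 2: distant terms are orthogonal.* Given $(\mathcal B,\tilde w,y)$, the rows of $G$ are independent. The mean of $\bar\zeta_a$ over $G_a$ is $\mathbb E[\zeta_a\mid\mathcal L_a,\tilde w]=0$. If $|j-a|>m$, then $\bar\zeta_j$ does not depend on $G_a$. Thus $\beta_a\bar\zeta_a$ and $\beta_j\bar\zeta_j$ are orthogonal, and

$$\Big\|\sum_a\beta_a\bar\zeta_a\Big\|_2^2\le(2m+1)\sum_a\|\beta_a\|_4^2\,\|\bar\zeta_a\|_4^2 .\tag{12}$$

*Step 3: each term is small.* Fix $T$, take $d\ge T$, and work under $\mathbb Q_T$ given $\mathcal L_a$. In any orthonormal basis $e_1,\dots,e_{d-1}$, the coordinates of $G_a$ are independent. Their mutual informations with the index therefore satisfy

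$$\sum_i \mathrm I(e_i^\top G_a;\iota_a)\le \mathrm I(G_a;\iota_a)\le\log\mathcal N .$$

The direction of $\tilde w$ is uniform and independent of $(\mathcal L_a,G_a)$. Averaging over bases gives

$$\mathrm I(\gamma_a;\iota_a\mid\mathcal L_a,\tilde w)\le\delta_d:=\frac{\log\mathcal N}{d-1}\to0 .$$

By Pinsker's inequality, replacing $\gamma_a$ by an independent standard Gaussian changes the law of $(\mathcal L_a,\tilde w,\iota_a,\gamma_a)$ by at most $\sqrt{\delta_d}$ in total variation.

Truncation and a change of measure give

$$\mathbb E|\bar\zeta_a|=\mathbb E[\operatorname{sgn}(\bar\zeta_a)\zeta_a]=\mathbb E_{\mathbb Q_T}\big[\operatorname{sgn}(\bar\zeta_a)\,\Lambda_T\,[\zeta_a]_T\big]+O(1/T).$$

Here we substitute $\varepsilon_a=y_a-w^\top x_a$, so that $\Lambda_T[\zeta_a]_T$ is a function of $(\mathcal L_a,\tilde w,\gamma_a)$. Its integral over a standard Gaussian $\gamma_a$ is a multiple of $\mathbb E\big[[\zeta_a]_T\mid\mathcal L_a,\tilde w\big]$, which is zero by symmetry. The expectation under $\mathbb Q_T$ therefore vanishes after the replacement, and

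$$\mathbb E|\bar\zeta_a|\le CT^{2m+2}\sqrt{\delta_d}+C/T .$$

Let $d\to\infty$ and then $T\to\infty$. This shows that $\max_a\|\bar\zeta_a\|_1\to0$. Since $\|\bar\zeta_a\|_8\le\|\zeta_a\|_8\le C$, interpolation gives $\max_a\|\bar\zeta_a\|_4\to0$. The lemma follows from (11) and (12). ∎

## Appendix D. Proof of Theorem 1

The error of $F^*$ was computed in (10). For the lower bound, we first show that

$$\mathbb E[f\psi]=o(1)\tag{13}$$

for fixed $L$, uniformly in $F$.

Put $\beta=B(\Sigma^{-1}c+D^\top u/\sqrt d)$. Substituting $r=v+\varepsilon$ in (9) gives the identity

$$\psi=\Big(\theta-\frac{x_\parallel^\top\varepsilon}\rho\Big)-\beta^\top\Big(B^{-1}v-\frac\varepsilon\rho\Big)+\frac{u^\top B^{-1}(B-BD\Sigma)\varepsilon}{\rho\sqrt d}+\frac{(t-1)c^\top\varepsilon}\rho .$$

The last term tends to zero in $L^2$. We treat the other three in turn.

**First term.** Condition on $(x_0,u,W,\tilde w)$. The term is centred and jointly Gaussian with $y$, and their covariance is $x_\parallel-x_\parallel=0$. Since $f$ is now a function of $y$, the contribution is zero.

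**Second term.** Each $\beta_a$ is Gaussian, so Lemma 1 gives $\sum_a\|\beta_a\|_4^2\le\sqrt3\,\mathbb E|\beta|^2=O(1)$. By Lemma 5, the contribution is $o(1)$.

**Third term.** For any deterministic matrix $E$, Cauchy–Schwarz gives

$$\big|\mathbb E[f\,u^\top B^{-1}E\varepsilon]\big|\le C\|E\|_F .\tag{14}$$

The matrices $B-BD\Sigma$ and $K-KDK_\rho$ differ by $O(1+\|D\|)=o(\sqrt d)$ in Frobenius norm, so we may use the latter. Split $D=D'+D''$, where $D'$ keeps the entries of absolute value at most $T\ge1$. By (8),

$$K-KDK_\rho=\operatorname{off}(K-KD'K_\rho)-\operatorname{off}(KD''K_\rho).$$

We have $\|D'\|\le(2m+1)T$, and Lemma 1 gives $\|D''\|_F^2\le CT^{2-p}d$. Apply Lemma 4 to the first matrix and (14) to the second. The contribution is at most $o(1)\,T+CT^{1-p/2}$. Letting $d\to\infty$ and then $T\to\infty$ proves (13).

**Removing the clipping.** Write $\mu=w^\top x_0$. Equations (9), (10) and (13) give

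$$\mathbb E(\mu-f)^2=R_m+\mathbb E(f-F^*)^2+o(1).$$

Since $(f-\mu)(F-f)\ge-(|\mu|-L)_+|F-f|$, we also have the pointwise bound

$$(\mu-F)^2\ge(\mu-f)^2+\tfrac12(F-f)^2-2(|\mu|-L)_+^2 .$$

Combining these with $a^2+b^2/2\ge(a+b)^2/3$ yields

$$\mathcal R(F)\ge R_m+\tfrac13\mathbb E(F-F^*)^2-\frac{2\,\mathbb E\mu^4}{L^2}-o(1).$$

The fourth moment is bounded uniformly in $d$. Let $d\to\infty$ and then $L\to\infty$. ∎

## Appendix E. Proof of Theorem 2

Let $\mathsf T(g)$ be the $\ell\times\ell$ Toeplitz matrix with symbol $g$. For continuous symbols,

$$\|\mathsf T(g_1)\mathsf T(g_2)-\mathsf T(g_1g_2)\|_F=o(\sqrt\ell).\tag{15}$$

Indeed, for trigonometric polynomials the difference has boundedly many nonzero entries. The general case follows by uniform approximation, because $\|\mathsf T(g)\|\le\sup|g|$.

**Part (a).** Let $\pi$ attain $J_m$. Then $g=S-\pi S(S+\rho)$ has vanishing Fourier coefficients at all lags $|j|\le m$. By (8) and (15), the map $\mathcal A$ of Lemma 1 satisfies $\|\mathcal A(D-\mathsf T(\pi))\|_F=o(\sqrt\ell)$. Its inverse is bounded, so

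$$\|D-\mathsf T(\pi)\|_F=o(\sqrt\ell).\tag{16}$$

It follows that $\mathcal I_m=\operatorname{tr}(D^\top K)/d\to\alpha\langle\pi S\rangle=\alpha J_m$.

Since $k_2\to\langle S^2\rangle$, the maximiser at $m=0$ is $\pi=1/\rho_2$. The pointwise maximiser $1/(S+\rho)$ is a uniform limit of even trigonometric polynomials, which gives $J_\infty$.

For a next-token query, $P+\rho$ is the linear prediction error from $\ell$ past values of a stationary sequence with spectral density $S+\rho$. The Szegő–Kolmogorov theorem states that this error converges to $\exp\langle\log(S+\rho)\rangle$ (Grenander and Szegő, 1958).

**Part (b).** Take $m=0$ and, without loss of generality, $\delta<\alpha$. The function $g=S-S(S+\rho)/\rho_2$ has mean zero. It is not identically zero because $S$ is not constant, so $\hat g(j)\ne0$ for some $j\ge1$.

Let $N$ have ones at $(a,a+j)$ for $1\le a<\lfloor\delta d\rfloor$, and zeros elsewhere. Put $Y=(Xx_0-c)^\top Ny$. Lemma 2, (15) and (16) give $\mathbb EY^2=O(1)$ and

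$$\mathbb E\,\psi Y=\tfrac1d\operatorname{tr}\big(N^\top(K-KDK_\rho)\big)+o(1)\to\delta\,\hat g(j)\ne0 .$$

For a small fixed $\lambda$ of the right sign, (9) then gives $\limsup\mathcal R(F^*+\lambda Y)<\lim R_0$.

Each summand of $Y$ needs one head of range zero. Give that head score $\eta(x_0^\top x_a-c_a)$ at position $a$ and value $y_{a+j}$ at position $a+j$, with all other scores and values zero. At fixed $d$, its output $A$ satisfies

$$-\frac{\ell^2}\eta\Big(A-\frac{y_{a+j}}\ell\Big)\longrightarrow(x_0^\top x_a-c_a)\,y_{a+j}\qquad(\eta\to0)$$

in $L^2$, by dominated convergence. One further head with constant scores supplies $F^*$ and all the terms involving $y_{a+j}/\ell$. Choose $\eta$ small enough for each $d$. ∎

## Appendix F. Proof of Theorem 3

The lower bound for softmax attention follows from Theorems 1 and 2(a). We construct plain layers that attain it, then compute the linear optimum.

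**One softmax head.** Put $\tau_a=x_0^\top x_a$. Let $A(j)$ be the head with scores $j\tau_a$ and values $y_a$, so that $A(0)=\bar y$ is the mean label. For a fixed integer $j\ge1$,

$$\ell\big(A(j)-A(0)\big)=\frac1{\bar Z}\sum_a(e^{j\tau_a}-1)(y_a-\bar y),\qquad\bar Z=\frac1\ell\sum_ae^{j\tau_a}.\tag{17}$$

For fixed $p$ and large $d$, we have $\|\tau_a-c_a\|_p=O(d^{-1/2})$. We also have $\|e^{j|\tau_a|}\|_p=O(1)$, because $2|\tau_a|\le|x_0|^2+|x_a|^2$.

Let $\phi(x)=e^{jx}-1-jx$ and $\Delta_a=\phi(\tau_a)-\phi(c_a)$. Since $|\phi'(x)|\le j^2|x|e^{j|x|}$,

$$\|\Delta_a\|_p\le C\big(|c_a|d^{-1/2}+d^{-1}\big).$$

Thus $|\Delta|=O(d^{-1/2})$ in every $L^p$. Given the covariates, $y\sim N(0,XX^\top+\rho I)$, and $\|X\|$ has bounded moments. It follows that $\Delta^\top y\to0$ in $L^4$ and that $\sum_a(e^{j\tau_a}-1)y_a$ is bounded in $L^4$.

The vector $c$ is the truncation of a fixed square-summable sequence, so $\sum_ac_a=o(\sqrt\ell)$. Using $\tau_a=t^2c_a+tu_a/\sqrt d$, we get $\sum_a(e^{j\tau_a}-1)=o(\sqrt\ell)$ in every $L^p$. As $\|\bar y\|_p=O(\ell^{-1/2})$, the centring term in (17) vanishes. Also $\bar Z\to1$ in every $L^p$, and $1/\bar Z\le\ell^{-1}\sum_ae^{-j\tau_a}$ has bounded moments. Therefore

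$$\ell\big(A(j)-A(0)\big)\simeq j\,(Xx_0-c)^\top y+\sum_a(e^{jc_a}-1)y_a .$$

**Combining heads.** Take any fixed $\chi(x)=\sum_{j=1}^n\lambda_j(e^{jx}-1)$. By the last display, a plain layer with $n+1$ heads computes

$$\chi'(0)(Xx_0-c)^\top y+\sum_a\chi(c_a)y_a\tag{18}$$

up to a vanishing $L^2$ error. By (16) and Lemma 2, the predictor to be matched is

$$F^*\simeq R_0\big[(Xx_0-c)^\top y/\rho_2+h^\top y/P\big].$$

For an independent query, $n=1$ suffices.

For a next-token query, let $K_\infty$ be the Toeplitz operator on $\ell^2(\mathbb N)$ with symbol $S$, and regard $c$ as an infinite sequence. The vector $h$, padded with zeros, is the orthogonal projection of $(K_\infty+\rho I)^{-1}c$ onto the first $\ell$ coordinates, in the inner product defined by $K_\infty+\rho I$. It therefore converges in $\ell^2$.

It now suffices to show that the pairs $\big(\chi'(0),(\chi(c_a))_{a\ge1}\big)$ are dense in $\mathbb R\oplus\ell^2$. By Stone–Weierstrass, the available derivatives $\chi'$ are dense in $C[-1,1]$. Since $|\chi(c_a)|\le|c_a|\sup|\chi'|$, the closure contains the pair associated with every $C^1$ function vanishing at zero.

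The $c_a$ are distinct, nonzero and tend to zero, so each is isolated. Bump functions give every coordinate vector of $\ell^2$ with slope zero, and $\chi(x)=x$ gives $(1,c)$. This proves density. Hence a fixed number of heads brings the limiting error within any prescribed distance of $R_{\rm soft}$, and $H\to\infty$ gives the claimed limit.

**Linear attention.** Plain linear layers form the vector space of sums $\sum_a\mathcal T(x_0,z_a,z_a)$ with $\mathcal T$ trilinear. The problem is invariant under a common rotation of the covariates and $w$, and under a sign change of $(w,\varepsilon)$. By convexity, averaging over these symmetries cannot increase the error.

Taking the part odd in $y$ leaves $x_0^\top\Gamma X^\top y$ for some matrix $\Gamma$. Averaging over rotations makes $\Gamma$ a multiple of $I$. Lemma 2 gives

$$x_0^\top X^\top y\simeq(\alpha+k_0)\theta+c^\top r+Q(I).$$

The last two terms are orthogonal to $\theta$, with total limiting variance $k_1+\rho k_0-k_0^2+\alpha\rho_2$. Optimising the scalar multiple gives $R_{\rm lin}$.

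**Strictness of the gap.** For $c=0$ the two formulas agree. For a next-token query, let $\Sigma_\infty=K_\infty-cc^\top+\rho I$. By (7) and Cauchy–Schwarz,

$$\frac1{R_{\rm lin}}-1=\frac{(\alpha+c^\top c)^2}{\alpha\rho_2+c^\top\Sigma_\infty c}\le\frac\alpha{\rho_2}+c^\top\Sigma_\infty^{-1}c=\frac1{R_{\rm soft}}-1 .$$

Equality would require $\Sigma_\infty c=\rho_2c$, which would make $c\ne0$ an eigenvector of $K_\infty$. A bounded self-adjoint Toeplitz operator with non-constant symbol has no eigenvectors (Hartman and Wintner, 1954). The inequality is therefore strict. ∎
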